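\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}

\title{Inexact proximal DC Newton-type method with a global rate independent of the largest eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inexact proximal DC Newton-type method of Nakayama, Narushima and Yabe, which minimizes the sum of a smooth loss and a difference-of-convex (DC) regularizer by using memoryless matrices of the Broyden family. We ask what the stored secant pair gains in the worst case. For a least squares loss and Hoshino's member of the family, it gains exactly one eigenvalue: for every regularizer and every starting point, the complexity bounds of the proximal DC algorithm hold with the largest eigenvalue of the Hessian replaced by the second largest. More generally, $m$ pairs remove the $m$ largest eigenvalues, but not the next one. The upper bounds extend to losses whose Hessians are comparable to a fixed matrix, and a variant with one pair covers the logistic loss up to a logarithmic factor. Every constant Broyden parameter in $(0,1]$ also removes $m$ eigenvalues. BFGS is the exception in the convex class: whatever the memory, it does not remove even one.
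\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{min}
\min_{x\in\R^n}\quad f(x):=g(x)+h_1(x)-h_2(x),
\end{equation}
where $g$ is smooth, $h_1:\R^n\to\R\cup\{\infty\}$ is proper, lower semi-continuous (lsc) and convex, and $h_2:\R^n\to\R$ is convex. In sparse estimation, $g$ is a least squares or logistic loss, and the difference-of-convex (DC) function $h_1-h_2$ is a regularizer such as $\ell_1$, $\ell_{1-2}$, SCAD, MCP or the log-sum penalty. The basic method for \eqref{min} is the proximal DC algorithm (pDCA)~\cite{GTT}. Its step size, like that of the extrapolated methods FISTA~\cite{BT} and pDCAe~\cite{WCP}, is the reciprocal of the Lipschitz constant $L$ of $\nabla g$. For least squares, $L$ is the largest eigenvalue $\lambda_1$ of the Hessian, which can be far above the others. For example, $n$ features with unit variances and pairwise correlations $1/2$ have a covariance matrix with $\lambda_1/\lambda_2=n+1$.

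Nakayama et al.~\cite{NNY}, extending~\cite{NNY21}, replaced the scalar metric of pDCA by a matrix of the Broyden family built from a single secant pair. By the proximal calculus of Becker et al.~\cite{BFO}, each subproblem then reduces to two equations in two unknowns. They proved global convergence and reported good numerical results for the BFGS member. Their analysis uses only uniform upper and lower bounds on the matrices, so it does not distinguish these matrices from multiples of the identity. The global results known for other proximal limited-memory methods~\cite{BFO,GS,KL,LW,ST,DDK} likewise show no worst-case advantage over scalar metrics. Such advantages have been proved for methods that maintain a full approximation of the Hessian~\cite{JJM,MP,WFO}.

This leaves a natural question. What does the secant pair gain in the worst case over all regularizers, and does the answer depend on the Broyden parameter? Our answers are the following.
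\begin{itemize}
\item
With Hoshino's parameter~\cite{Hoshino}, which is admissible in~\cite{NNY}, the pair removes the largest eigenvalue. For least squares, any two consecutive iterations achieve a fixed fraction of the decrease of the proximal DC Newton step with the matrix $\nabla^2g+\lambda_2I$. The method finds an $\varepsilon$-critical point in $O(\lambda_2\varepsilon^{-2})$ iterations. On convex problems with quadratic growth $\mu$, it needs $O((1+\lambda_2/\mu)\log(1/\varepsilon))$ iterations. With $m$ pairs, $\lambda_{m+1}$ takes the place of $\lambda_2$, and the constants depend polynomially on $m$. We also allow nonquadratic losses whose Hessians are comparable to a fixed matrix (Theorems~\ref{thm:main} and~\ref{thm:rates}).
\item
For losses such as the logistic loss, whose Hessians have only a matrix upper bound, a small change in the secant pair reduces the dependence on $\lambda_1$ to a logarithm (Theorem~\ref{thm:log}).
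\item
Every constant Broyden parameter in $(0,1]$, including that of DFP, removes $m$ eigenvalues (Proposition~\ref{prop:phi}). In contrast, BFGS with any memory $m$ can need $\Omega(\lambda_1/(m\lambda_2))$ iterations per digit when $\lambda_2=\dots=\lambda_n$. The same construction shows that $\lambda_{m+1}$ cannot be replaced by $\lambda_{m+2}$ in our upper bound (Theorem~\ref{thm:lower}).
\end{itemize}

To our knowledge, these are the first global bounds for a proximal limited-memory quasi-Newton method that improve on those of scalar metrics, with or without extrapolation, by an unbounded factor. The closest classical fact is that the conjugate gradient method is insensitive to a few large eigenvalues~\cite{AL}. Limited-memory BFGS inherits this property on unregularized quadratics with exact line searches~\cite{Nocedal}, but a regularizer or a backtracking line search destroys the underlying conjugacy. Asl and Overton~\cite{AO} studied memoryless BFGS on a particular function with one nonsmooth direction. For a quadratic loss, one can also compute leading eigenvectors in advance and use them in a fixed metric, as Mai and Johansson~\cite{MJ} do. Our bounds concern what the secant update achieves by itself, and they are not new oracle complexity bounds.

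The exceptional role of BFGS reverses the classical picture. With limited memory, BFGS is the only member of the Broyden family that retains quadratic termination~\cite{KON}, and with full memory it is DFP that is excluded from the global convergence theorem of Byrd et al.~\cite{BNY}.

Section~\ref{sec:method} describes the method and the matrices. Section~\ref{sec:conv} proves the upper bounds, Section~\ref{sec:choices} treats other Broyden parameters and the lower bounds, and Section~\ref{sec:con} concludes. The longer technical proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A=\sqrt{u^TAu}$, and $A\preceq B$ if $B-A$ is positive semidefinite. The eigenvalues of the matrix denoted by $A$ are $\lambda_1\ge\dots\ge\lambda_n$. Vectors $u$ and $v$ are called conjugate if $u^TAv=0$.

\section{Inexact proximal DC Newton-type method with Hoshino's update}\label{sec:method}
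We recall the method of~\cite{NNY} in Section~\ref{sec:alg} and specify its matrices in Section~\ref{sec:mat}.

\subsection{Inexact proximal DC Newton-type method}\label{sec:alg}
At an iterate $x_k$, choose $\xi_k\in\partial h_2(x_k)$ and define the convex function
\[
\ell_k(p)=(\nabla g(x_k)-\xi_k)^Tp+h_1(x_k+p)-h_1(x_k).
\]
Let $B_k$ be symmetric positive definite and $H_k=B_k^{-1}$. The direction $d_k=x_k^+-x_k$ minimizes $\ell_k(p)+\frac12\|p\|_{B_k}^2$ approximately, in the sense that some residual $r_k$ satisfies
\begin{equation}\label{inexact}
r_k\in B_kd_k+\partial\ell_k(d_k),\qquad \|r_k\|_{H_k}\le(1-\theta)\|d_k\|_{B_k}.
\end{equation}
With $\Delta_k=-\ell_k(d_k)$, the line search condition is
\begin{equation}\label{armijo}
f(x_k+\eta d_k)\le f(x_k)-\delta\eta\Delta_k .
\end{equation}

\begin{algorithm}[h]
\caption{Inexact proximal DC Newton-type method~\cite{NNY}}\label{alg}
\begin{algorithmic}
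\Require $x_0\in\operatorname{dom}h_1$, $\theta\in(0,1]$, $\delta,\beta\in(0,1)$
\For{$k=0,1,2,\dots$}
\State Form $B_k$, choose $\xi_k\in\partial h_2(x_k)$, and find $d_k$ satisfying \eqref{inexact}.
\State Let $\eta_k$ be the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ satisfying \eqref{armijo}.
\State $x_{k+1}\leftarrow x_k+\eta_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

If $d_k=0$, then \eqref{inexact} gives $0\in\nabla g(x_k)+\partial h_1(x_k)-\partial h_2(x_k)$, that is, $x_k$ is a critical point. We therefore assume that $d_k\ne0$ for every $k$.

\subsection{Limited-memory Broyden family and Hoshino's update}\label{sec:mat}
Fix a sizing parameter $\tau>0$, a memory $1\le m<n$, and a Li--Fukushima shift $\nu\ge0$~\cite{LF}. The secant pairs are
\begin{equation}\label{pair}
s_k=\eta_kd_k,\qquad z_k=\nabla g(x_k+s_k)-\nabla g(x_k)+\nu s_k .
\end{equation}
For a positive definite $B$ and a pair $(s,z)$ with $a=s^Tz>0$, put $b=s^TBs$. The spectral scaling Broyden update is
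\begin{equation}\label{broyden}
B_+=B-\frac{Bss^TB}{b}+\gamma\frac{zz^T}{a}
+\phi b\Big(\frac za-\frac{Bs}b\Big)\Big(\frac za-\frac{Bs}b\Big)^T .
\end{equation}
It is positive definite for $\gamma>0$ and $\phi\ge0$, and it is unchanged if $s$ and $z$ are multiplied by the same nonzero number. The values $\phi=0$ and $\phi=1$ give BFGS and DFP. We take $\gamma=1$ unless stated otherwise.

The matrix $B_k$ is obtained from $\tau I$ by applying \eqref{broyden} with the pairs $(s_j,z_j)$, $j=\max\{0,k-m\},\dots,k-1$, in this order. In particular, $B_0=\tau I$. For $m=1$, this is the sized memoryless family of~\cite{NNY}.

Hoshino's choice~\cite{Hoshino} is $\phi=a/(a+b)$, for which \eqref{broyden} becomes
\begin{equation}\label{hoshino}
B_+=B+2\frac{zz^T}{a}-\frac{(Bs+z)(Bs+z)^T}{a+b}.
\end{equation}
We write $\hat B_k$ for the matrix obtained by using \eqref{hoshino} in every update. For $m=1$, it equals $\tau I+u_1u_1^T-u_2u_2^T$ with $u_1=\sqrt{2/a}\,z$ and $u_2=(\tau s+z)/\sqrt{a+b}$, so the two-dimensional reduction of~\cite{NNY} applies as it does for BFGS. For general $m$, the reduced system has at most $2m$ unknowns~\cite{BFO,KL}.

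Our analysis rests on the following description of \eqref{hoshino}.
\begin{lemma}\label{lem:var}
The matrix \eqref{hoshino} satisfies, for every $u\in\R^n$,
\begin{equation}\label{var}
\|u\|_{B_+}^2=\min_{w\in u+\R s}\Big\{\|w\|_B^2+\frac{(z^Tw)^2+(z^Tu)^2}{a}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $E=B+zz^T/a$. Then $Es=Bs+z$ and $s^TEs=a+b$, and the minimum of $\|w\|_E^2$ over $u+\R s$ is $\|u\|_E^2-(u^TEs)^2/(a+b)$. Adding $(z^Tu)^2/a$ gives the quadratic form of \eqref{hoshino}.
\end{proof}

The BFGS update is \eqref{var} without the term $(z^Tw)^2$, so in BFGS a move along $s$ costs nothing. This matters when $z=As$ with $A=\operatorname{diag}(\epsilon^{-2},1)$, $B=I$, $s=(\epsilon,1)^T$ and $u=(-\epsilon,1)^T$. Here $\|u\|_A^2=2$, and as $\epsilon\to0$ the value $\|u\|_{B_+}^2$ tends to $0$ for BFGS and to $2/3$ for Hoshino's update.

\section{Convergence properties}\label{sec:conv}
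We measure criticality at a nearby point, as is usual for nonsmooth problems (see, for example,~\cite{DD}).
\begin{definition}
A point $x$ is $\varepsilon$-critical if there exists $\hat x$ such that
\[
\|\hat x-x\|\le\varepsilon/\tau\quad\text{and}\quad
\dist\big(0,\nabla g(\hat x)+\partial h_1(\hat x)-\partial h_2(x)\big)\le\varepsilon .
\]
\end{definition}
\begin{assumption}\label{ass:basic}
The function $g$ is twice continuously differentiable, $h_1$ is proper, lsc and convex, $h_2$ is finite and convex, and $f^\ast=\inf f>-\infty$.
\end{assumption}

For a positive semidefinite matrix $A$ describing the curvature of $g$, we put
\begin{equation}\label{defD}
M=A+\tau I,\qquad \D_k=-\min_{p\in\R^n}\Big\{\ell_k(p)+\frac12\|p\|_M^2\Big\}\ge0 .
\end{equation}
Thus $\D_k$ is the model decrease of the exact proximal DC Newton-type step with the matrix $M$. It vanishes only if $x_k$ is critical. The algorithm does not know $A$.

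The first lemma is proved in Appendix~\ref{app:line}. Apart from the comparison with $\D_k$, it follows Lemmas~1 and~2 of~\cite{NNY}.
\begin{lemma}\label{lem:line}
Suppose that Assumption~\ref{ass:basic} holds and $B_k\preceq c_2M$ with $c_2\ge1$. Then $\Delta_k\ge\theta\|d_k\|_{B_k}^2$ and $\Delta_k\ge\D_k/c_2$. If $\eta\in(0,1]$ violates \eqref{armijo}, then
\begin{equation}\label{reject}
g(x_k+\eta d_k)-g(x_k)-\eta\nabla g(x_k)^Td_k>(1-\delta)\theta\eta\|d_k\|_{B_k}^2 .
\end{equation}
In particular, the line search terminates and $\{f(x_k)\}$ decreases.
\end{lemma}

We write $a_k=s_k^Tz_k$ and $z_k=A_ks_k$, where $A_k=\int_0^1\nabla^2g(x_k+ts_k)\,dt+\nu I$. In both settings below, $A_k$ is positive definite. The Cauchy--Schwarz inequality and \eqref{hoshino} then give
\begin{equation}\label{cs}
|z_k^Tu|\le\sqrt{a_k}\,\|u\|_{A_k},\qquad
\hat B_k\preceq\tau I+2\sum_{j=\max\{0,k-m\}}^{k-1}A_j .
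\end{equation}

\subsection{Losses with comparable Hessians}
\begin{assumption}\label{ass:hess}
We have $\nu\le\tau$, and there exist a positive definite $A$ and $\chi\ge1$ such that
\[
A\preceq\nabla^2g(x)+\nu I\preceq\chi A\qquad\text{for all }x\in\R^n.
\]
\end{assumption}
\begin{assumption}\label{ass:mat}
There exist constants $0<c_1\le1\le c_2$ such that $c_1\hat B_k\preceq B_k\preceq c_2M$ for all $k$.
\end{assumption}

For $g(x)=\frac12\|Cx-y\|^2$, Assumption~\ref{ass:hess} holds with $A=C^TC+\nu I$ and $\chi=1$. Here $\nu>0$ may be arbitrarily small, and $\nu=0$ is allowed if $C$ has full column rank. If we add to this loss a possibly nonconvex function whose Hessian has norm at most $l\in(0,\tau/2]$, the assumption holds with $\nu=2l$, $A=C^TC+lI$ and $\chi=3$.

By \eqref{cs}, Hoshino's matrices $B_k=\hat B_k$ satisfy Assumption~\ref{ass:mat} with
\begin{equation}\label{c12}
c_1=1,\qquad c_2=2m\chi .
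\end{equation}
The freedom in $c_1$ and $c_2$ is needed only in Section~\ref{sec:phi}.

The next lemma is the main step. Like the theorem of Byrd and Nocedal~\cite{BN} for full-memory BFGS, it holds for an arbitrary sequence of steps. This is why the regularizer and the inexactness do no harm.
\begin{lemma}\label{lem:key}
Let $s_k\ne0$ be arbitrary vectors, and let $z_k=A_ks_k$, where the $A_k$ are symmetric and $0\prec A\preceq A_k\preceq\chi A$. Put
\[
\Theta=\chi^{2m+2}(2m+1)^2\Big(2m+\frac{\lambda_{m+1}}{\tau}\Big).
\]
Then any $m+1$ consecutive indices include an index $k$ with $\|s_k\|_A^2\le\Theta\|s_k\|_{\hat B_k}^2$.
\end{lemma}
The proof is in Appendix~\ref{app:key}, and its idea is as follows. If $\hat B_k$ greatly underestimates the curvature along $s_k$, then \eqref{var} forces $s_k$ to be nearly conjugate to the stored steps. It also forces $s_k$ to be close, in the $A$-norm, to the span of the $m$ leading eigenvectors. That span has no room for $m+1$ such vectors.

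\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:basic}--\ref{ass:mat} hold, and put
\[
\bar\eta=\frac{2\beta(1-\delta)\theta c_1}{\chi\Theta},\qquad c=\frac{\delta\bar\eta}{c_2}.
\]
Then any $m+1$ consecutive iterations of Algorithm~\ref{alg} include an iteration $k$ such that
\begin{equation}\label{good}
\eta_k\ge\bar\eta\qquad\text{and}\qquad f(x_k)-f(x_{k+1})\ge c\,\D_k .
\end{equation}
\end{theorem}
\begin{proof}
Take the index $k$ given by Lemma~\ref{lem:key}. Since $s_k$ is a multiple of $d_k$, we have $c_1\|d_k\|_A^2\le\Theta\|d_k\|_{B_k}^2$. The left-hand side of \eqref{reject} is at most $\frac12\chi\eta^2\|d_k\|_A^2$. Hence every rejected $\eta$ exceeds $\bar\eta/\beta$. As $\bar\eta<1$, this gives $\eta_k\ge\bar\eta$. The second inequality follows from \eqref{armijo} and $\Delta_k\ge\D_k/c_2$.
\end{proof}

For Hoshino's update and $\tau\ge\lambda_{m+1}$, the constants $\bar\eta$ and $c$ are bounded below in terms of $m$, $\chi$, $\beta$, $\delta$ and $\theta$ alone. For example, for least squares with $m=1$, $\theta=1$ and $\beta=\delta=1/2$, one of any two consecutive step sizes is at least $1/54$, however large $\lambda_1$ is. We now derive the complexity bounds.

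\begin{theorem}\label{thm:rates}
Under the assumptions of Theorem~\ref{thm:main}, let $e_k=f(x_k)-f^\ast$. Then the following hold.
\begin{enumerate}
\item[(i)] One of the first $(m+1)\lceil 8\tau e_0/(c\varepsilon^2)\rceil$ iterates is $\varepsilon$-critical.
\end{enumerate}
Suppose in addition that $h_2=0$ and that $f$ is convex with a nonempty set $X^\ast$ of minimizers.
\begin{enumerate}
\item[(ii)] If $\dist(x_k,X^\ast)\le R$ for all $k$ and $0<\varepsilon<e_0$, then $e_k\le\varepsilon$ whenever
\[
k\ge(m+1)\Big\lceil\frac1c\Big(\frac{4\tau R^2}{\varepsilon}+2\log\frac{e_0}{\varepsilon}\Big)\Big\rceil .
\]
\item[(iii)] If $e_k\ge\frac\mu2\dist(x_k,X^\ast)^2$ for all $k$, where $\mu>0$, then
\[
e_{k+m+1}\le\Big(1-\frac{c\mu}{2\mu+8\tau}\Big)e_k\qquad\text{for all }k .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F_k(x)=g(x)+h_1(x)-\xi_k^Tx+\tau\|x-x_k\|^2$. The Hessian of its smooth part is at least $A+(2\tau-\nu)I\succeq M$. Hence $F_k$ is $\tau$-strongly convex, and $F_k(x_k+p)-F_k(x_k)\ge\ell_k(p)+\frac12\|p\|_M^2$. Its minimizer $\hat x_k$ therefore satisfies
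\begin{equation}\label{moreau}
\frac\tau2\|\hat x_k-x_k\|^2\le F_k(x_k)-F_k(\hat x_k)\le\D_k .
\end{equation}

(i) Summing \eqref{good} over $N$ blocks of $m+1$ iterations gives an index with $\D_k\le e_0/(cN)$. For the stated $N$, we get $\D_k\le\varepsilon^2/(8\tau)$, and so $2\tau\|\hat x_k-x_k\|\le\varepsilon$. Since $2\tau(x_k-\hat x_k)\in\nabla g(\hat x_k)+\partial h_1(\hat x_k)-\xi_k$, the point $x_k$ is $\varepsilon$-critical.

In the convex case, evaluating $F_k$ on the segment from $x_k$ to its projection onto $X^\ast$ and using \eqref{moreau} gives
\begin{equation}\label{segment}
\D_k\ge te_k-\tau t^2\dist(x_k,X^\ast)^2\qquad\text{for all }t\in[0,1].
\end{equation}

(ii) The choice $t=e_k/(e_k+2\tau R^2)$ gives $\D_k\ge e_k^2/(2e_k+4\tau R^2)$. The function $\Phi(e)=4\tau R^2/e-2\log e$ is convex and decreasing, with $\Phi'(e)=-(2e+4\tau R^2)/e^2$. Thus \eqref{good} implies $\Phi(e_{k+1})\ge\Phi(e_k)+c$ if $e_{k+1}>0$. If the error still exceeds $\varepsilon$ after $N$ blocks, then $cN<\Phi(\varepsilon)-\Phi(e_0)$, which proves the claim.

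(iii) The choice $t=\mu/(\mu+4\tau)$ in \eqref{segment} gives $\D_k\ge te_k/2$. It remains to use \eqref{good} and the monotonicity of $\{e_k\}$.
\end{proof}

For least squares, Hoshino's update, fixed $m$ and $\tau=\lambda_{m+1}$, the leading terms of these bounds are $\lambda_{m+1}e_0/\varepsilon^2$, $\lambda_{m+1}R^2/\varepsilon$ and $(1+\lambda_{m+1}/\mu)\log(e_0/\varepsilon)$. They are the standard bounds for pDCA with $\lambda_{m+1}$ in place of $\lambda_1$. The last one is also below the accelerated bound $\sqrt{\lambda_1/\mu}\,\log(e_0/\varepsilon)$ once $\lambda_1$ is large. The constants do not depend on $\nu$ or on $n$.

\begin{remark}
If $\chi$ is known, as it is for least squares, then $\lambda_{m+1}$ need not be. Let $B_k=\hat B_k$, and let $\bar\eta_1$ be the value of $\bar\eta$ for $\lambda_{m+1}/\tau=1$. Start with a positive $\tau_0\in[\nu,\lambda_{m+1}]$, divide the iterations into blocks of length $m+1$, and double $\tau$ after each block whose step sizes are all below $\bar\eta_1$. Lemma~\ref{lem:key} applies to each block, because it allows arbitrary earlier pairs. Hence a doubling requires $\tau<\lambda_{m+1}$, and there are at most $\lceil\log_2(\lambda_{m+1}/\tau_0)\rceil$ of them. Throughout, $B_k\preceq2m\chi(A+2\lambda_{m+1}I)$. Every other block thus contains an iteration satisfying \eqref{good} with the constants $\bar\eta_1$ and $\delta\bar\eta_1/(2m\chi)$, and with $\tau=2\lambda_{m+1}$ in \eqref{defD}. The complexity bounds follow as before.
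\end{remark}

\subsection{Losses with a matrix upper bound}
The logistic loss with data matrix $C$ satisfies $0\preceq\nabla^2g\preceq C^TC/4$, but it has no comparable lower bound. We therefore consider the following assumption instead of Assumption~\ref{ass:hess}.
\begin{assumption}\label{ass:upper}
There exists a positive semidefinite $A$ with $\lambda_2\le\tau$ such that $-\tau I\preceq\nabla^2g(x)\preceq A$ for all $x\in\R^n$.
\end{assumption}
The accepted step may now stop short of the curvature that caused the backtracking. For this reason we form the pair at the last rejected trial point, if there is one. That is, we use in \eqref{pair}
\begin{equation}\label{pair2}
s_k=\min\{1,\eta_k/\beta\}\,d_k,\qquad \nu=2\tau .
\end{equation}
The next iterate is still $x_k+\eta_kd_k$, and the change costs at most one extra gradient per iteration.

\begin{theorem}\label{thm:log}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:upper} hold. Let $m=1$ and $B_k=\hat B_k$, with the pairs given by \eqref{pair2}. Put $\omega=\beta(1-\delta)\theta$. Then any $\lceil\log_5(2+\lambda_1/\tau)\rceil$ consecutive iterations include an iteration $k$ such that
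\[
\eta_k\ge\frac{\omega}{144}\qquad\text{and}\qquad f(x_k)-f(x_{k+1})\ge\frac{\delta\omega}{720}\D_k .
\]
\end{theorem}
\begin{proof}
We have $\tau I\preceq A_k\preceq A+2\tau I$, so $B_k\preceq5M$ by \eqref{cs}. By Lemma~\ref{lem:line}, it suffices to prove the bound on $\eta_k$.

We first show that $\tau\|u\|^2\le3\|u\|_{B_k}^2$ for all $u$. This is clear for $k=0$. For $k\ge1$, let $w=u-ts$ attain the minimum in \eqref{var}. Then
\[
\tau\|ts\|^2\le at^2=\frac{(z^Tu-z^Tw)^2}{a}\le2\,\frac{(z^Tu)^2+(z^Tw)^2}{a},
\]
and the claim follows from $\|u\|^2\le3\|w\|^2+\frac32\|ts\|^2$.

Call $k$ short if $\eta_k<\omega/144$. For a short $k$, the value $\eta=\eta_k/\beta$ was rejected. Since $g+\tau\|\cdot\|^2$ is convex, the left-hand side of \eqref{reject} is at most $a_k$. Hence $\|s_k\|_{B_k}^2<a_k/144$. Rescale each pair so that $a_k=1$. Then
\[
\|s_k\|_{B_k}<\frac1{12},\qquad \sqrt{3\tau}\,\|s_k\|<\frac14 .
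\]
Let $v$ be a unit eigenvector of $A$ for $\lambda_1$, and write $s_k=\alpha_kv+p_k$ with $p_k\perp v$. Since $\lambda_2\le\tau$, we have $\|p_k\|_{A_j}\le\sqrt{3\tau}\|s_k\|<1/4$ for every $j$. By \eqref{cs}, it follows that $|z_j^Tp_k|<1/4$. In particular, $|\alpha_k|\,|z_k^Tv|>3/4$. As $|z_k^Tv|\le\sqrt{\lambda_1+2\tau}$, we obtain
\begin{equation}\label{range}
\frac{3}{4\sqrt{\lambda_1+2\tau}}<|\alpha_k|<\frac1{4\sqrt{3\tau}} .
\end{equation}
If $k+1$ is also short, then \eqref{var} gives $|z_k^Ts_{k+1}|\le\|s_{k+1}\|_{B_{k+1}}<1/12$. Thus $|\alpha_{k+1}|\,|z_k^Tv|<1/12+1/4$, and so $|\alpha_{k+1}|<\frac49|\alpha_k|$. By \eqref{range}, a run of $N$ short iterations requires
\[
2+\lambda_1/\tau>27\,(81/16)^{N-1}>5^N,
\]
which proves the theorem.
\end{proof}

Summing over blocks gives $\min_{k<N}\D_k=O\big((f(x_0)-f^\ast)\log(2+\lambda_1/\tau)/N\big)$. Up to the logarithm and a constant, this is the guarantee of the method that is given the matrix $M$.

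\section{Choices of $B_k$ and lower bounds}\label{sec:choices}
We return to the pairs \eqref{pair}. Section~\ref{sec:phi} treats positive Broyden parameters, and Section~\ref{sec:lower} treats BFGS and the sharpness of Theorem~\ref{thm:main}.

\subsection{Other members of the Broyden family}\label{sec:phi}
The following proposition is proved in Appendix~\ref{app:phi}.
\begin{proposition}\label{prop:phi}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:hess} hold, and that every update uses $\gamma=1$ and $\phi\in[\underline\phi,1]$, where $\underline\phi>0$. Then Assumption~\ref{ass:mat} holds with
\[
c_1=\underline\phi^{\,m},\qquad c_2=\chi^m\max\{1,\tau/\lambda_n\}.
\]
\end{proposition}
Hence Theorems~\ref{thm:main} and~\ref{thm:rates} hold for all these updates, with constants independent of $\lambda_1,\dots,\lambda_m$. Unlike \eqref{c12}, these constants involve $\lambda_n$, which equals $\nu$ for underdetermined least squares. This is our reason for preferring Hoshino's parameter.

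\subsection{Lower bounds}\label{sec:lower}
Both parts of the next theorem come from one family of self-similar trajectories, constructed in Appendix~\ref{app:lower}. For BFGS with $m=1$, they are trajectories of the conjugate gradient method with a wrong initial direction, as studied by Crowder and Wolfe~\cite{CW} and Powell~\cite{Powell}. Here the nonsmooth term steers the method onto such a trajectory from the ordinary start $B_0=I$.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $n=m+2$, $\tau=1$, $\nu=0$, $\theta=1$, $\beta=1/2$ and $\delta\in(0,1/2]$. Let $\rho\le1/(4m)$ be a power of $1/2$. In each of the two cases below, there exist a positive definite $A$, a polyhedron $\Omega$ and a point $x_0\in\Omega$ such that, for $g(x)=\frac12x^TAx$, $h_1$ the indicator function of $\Omega$, and $h_2=0$, Algorithm~\ref{alg} satisfies
\[
f(x_{k+1})-f^\ast=\sigma^2\,(f(x_k)-f^\ast)>0\qquad\text{for all }k\ge m .
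\]
\begin{enumerate}
\item[(i)] For BFGS with arbitrary positive scaling parameters $\gamma$, we have
\[
\lambda_1\ge\frac1\rho,\qquad \lambda_2=\dots=\lambda_n=2,\qquad \sigma^2\ge1-\frac{8(m+1)}{\lambda_1}.
\]
\item[(ii)] For Hoshino's update, we have
\[
\lambda_1=\dots=\lambda_{m+1}=\frac2\rho-1,\qquad \frac12\le\lambda_{m+2}\le1,\qquad
\sigma=\frac{\lambda_{m+1}-1}{\lambda_{m+1}+1}.
\]
\end{enumerate}
For $m=1$, both statements also hold for an $\ell_1$-regularized least squares problem in three variables whose Hessian has these eigenvalues.
\end{theorem}

On the problems in (i), the number of iterations per digit grows linearly in $\lambda_1$ for BFGS. By Theorem~\ref{thm:rates}(iii), it stays bounded for Hoshino's update and for every constant $\phi\in(0,1]$. Part (i) includes the matrix and line search parameters used in the experiments of~\cite{NNY}, namely $m=1$, $\tau=1$, $\gamma=s^Tz/z^Tz$ and $\beta=\delta=1/2$; their Li--Fukushima rule returns $\nu=0$ on these problems. On the problems in (ii), Theorem~\ref{thm:rates}(iii) gives $O(\lambda_{m+1})$ iterations per digit for fixed $m$, and this order is attained. Thus $\lambda_{m+1}$ cannot be replaced by $\lambda_{m+2}$ in Theorem~\ref{thm:main}.

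\section{Concluding remarks}\label{sec:con}
We showed that, in the inexact proximal DC Newton-type method, $m$ secant pairs with Hoshino's update remove exactly the $m$ largest eigenvalues from the global rate, whereas with BFGS they remove none. Our bounds count outer iterations and do not include the cost of the subproblems. The constants have not been optimized, and for $\chi>1$ they grow exponentially with $m$. The lower bounds are worst-case statements for a constant sizing parameter, and we make no claim about typical numerical performance. We do not know whether Theorem~\ref{thm:log} has an analogue for several large eigenvalues.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:line}}\label{app:line}
\begin{proof}
We omit the index $k$. By \eqref{inexact}, we have $\ell(p)\ge-\Delta+(r-Bd)^T(p-d)$ for all $p$. Taking $p=0$ gives $\Delta\ge\|d\|_B^2-r^Td\ge\theta\|d\|_B^2$. For general $p$, we get
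\begin{align*}
\ell(p)+\frac12\|p\|_B^2&\ge-\Delta+r^T(p-d)+\frac12\|p-d\|_B^2+\frac12\|d\|_B^2\\
&\ge-\Delta-\frac12\|r\|_H^2+\frac12\|d\|_B^2\ge-\Delta .
\end{align*}
We apply this to $p/c_2$. Since $\ell$ is convex, $\ell(0)=0$ and $B\preceq c_2M$, it follows that $-\Delta\le c_2^{-1}(\ell(p)+\frac12\|p\|_M^2)$. Hence $\Delta\ge\D/c_2$.

For $\eta\in(0,1]$, the convexity of $h_1$ and $h_2$ gives
\[
f(x+\eta d)-f(x)\le-\eta\Delta+g(x+\eta d)-g(x)-\eta\nabla g(x)^Td .
\]
If \eqref{armijo} fails, this inequality and $\Delta\ge\theta\|d\|_B^2$ yield \eqref{reject}. The left-hand side of \eqref{reject} is $o(\eta)$, so the line search terminates.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Fix an orthonormal eigenbasis of $A$, and let $\Pi$ be the orthogonal projector onto the span of the eigenvectors for $\lambda_{m+1},\dots,\lambda_n$. Then $I-\Pi$ has rank $m$, $\|\Pi u\|_A\le\|u\|_A$, and $\|\Pi u\|_A^2\le\lambda_{m+1}\|u\|^2$. Put $\Lambda=2m+\lambda_{m+1}/\tau$.

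\begin{lemma}\label{lem:two}
Under the assumptions of Lemma~\ref{lem:key}, for all $u\in\R^n$ and every pair $(s_i,z_i)$ used in $\hat B_k$,
\[
\|\Pi u\|_A\le\sqrt\Lambda\,\|u\|_{\hat B_k},\qquad
|z_i^Tu|\le\sqrt{2m\chi a_i}\,\|u\|_{\hat B_k}.
\]
\end{lemma}
\begin{proof}
Number the pairs used in $\hat B_k$ as $1,\dots,l$, where $l\le m$. Applying Lemma~\ref{lem:var} $l$ times gives vectors $w_l=u,w_{l-1},\dots,w_0$ with $w_i-w_{i-1}=t_is_i$ and
\[
\|u\|_{\hat B_k}^2=\tau\|w_0\|^2+\sum_{i=1}^lJ_i,\qquad
J_i=\frac{(z_i^Tw_i)^2+(z_i^Tw_{i-1})^2}{a_i}.
\]
Since $a_it_i=z_i^Tw_i-z_i^Tw_{i-1}$, we have $\|t_is_i\|_A^2\le a_it_i^2\le2J_i$. Therefore
\[
\|\Pi u\|_A\le\sqrt{\lambda_{m+1}}\,\|w_0\|+\sum_{i=1}^l\sqrt{2J_i}.
\]
Similarly, $u=w_i+\sum_{j>i}t_js_j$ and the first inequality of \eqref{cs} give
\[
\frac{|z_i^Tu|}{\sqrt{a_i}}\le\sqrt{J_i}+\sum_{j>i}\|t_js_j\|_{A_i}\le\sum_{j\ge i}\sqrt{2\chi J_j}.
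\]
Both claims now follow from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Relabel the $m+1$ consecutive indices as $0,\dots,m$, and rescale their pairs so that $\|s_j\|_A=1$. Then $1\le a_j\le\chi$. Put
\[
\zeta=\sqrt\Lambda\,\max_{0\le j\le m}\|s_j\|_{\hat B_j}.
\]
If $i<j$, the pair $(s_i,z_i)$ is used in $\hat B_j$. Lemma~\ref{lem:two} thus gives
\[
\|\Pi s_j\|_A\le\zeta\quad\text{for all }j,\qquad |z_i^Ts_j|\le\chi\zeta\quad\text{for }i<j .
\]
Since $-(\chi-1)A\preceq A_i-A_j\preceq(\chi-1)A$, we also have
\[
|z_i^Ts_j|\le|z_j^Ts_i|+|s_i^T(A_i-A_j)s_j|\le\chi\zeta+\chi-1\qquad\text{for }j<i .
\]
The $m+1$ vectors $(I-\Pi)s_j$ are linearly dependent. Hence there are numbers $\alpha_j$ with $\max_j|\alpha_j|=1$ such that $y=\sum_j\alpha_js_j$ satisfies $y=\Pi y$. Then $\|y\|_A\le(m+1)\zeta$, and so $|z_i^Ty|\le(m+1)\chi\zeta$. It follows that
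\[
|\alpha_i|\le a_i|\alpha_i|\le|z_i^Ty|+\sum_{j\ne i}|\alpha_j|\,|z_i^Ts_j|
\le(2m+1)\chi\zeta+(\chi-1)\sum_{j<i}|\alpha_j| .
\]
By induction on $i$, we get $|\alpha_i|\le(2m+1)\chi^{i+1}\zeta$. Hence $1\le(2m+1)\chi^{m+1}\zeta$, which means that $\Theta\max_j\|s_j\|_{\hat B_j}^2\ge1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:phi}}\label{app:phi}
\begin{proof}
Fix a pair $(s,z)=(s_j,z_j)$. Write $\mathcal U_\phi(B)$ for \eqref{broyden} with $\gamma=1$, and $\hat{\mathcal U}(B)$ for \eqref{hoshino}. With $t=s^TBu/b$ and $t'=z^Tu/a$, we have
\[
u^T\mathcal U_\phi(B)u=\|u-ts\|_B^2+at'^2+\phi b(t'-t)^2 .
\]
All three terms are nonnegative, and Hoshino's parameter lies in $(0,1)$. Hence
\[
\underline\phi\,\hat{\mathcal U}(B)\preceq\mathcal U_\phi(B)\preceq\mathcal U_1(B).
\]
By \eqref{var}, $B\succeq\alpha B'$ with $\alpha\in(0,1]$ implies $\hat{\mathcal U}(B)\succeq\alpha\,\hat{\mathcal U}(B')$. Induction over the updates gives $B_k\succeq\underline\phi^{\,m}\hat B_k$.

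Next, suppose that $B\preceq\alpha A$ with $\alpha\ge1$. Then $B\preceq\alpha A_j$, and
\[
u^T\mathcal U_1(B)u=\|u-t's\|_B^2+at'^2\le\alpha\big(\|u-t's\|_{A_j}^2+at'^2\big)
=\alpha\|u\|_{A_j}^2\le\alpha\chi\|u\|_A^2 .
\]
Starting from $\tau I\preceq\max\{1,\tau/\lambda_n\}A$, we obtain $B_k\preceq c_2A\preceq c_2M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We need two lemmas. The first constructs the trajectory, and the second computes the matrices along it.

\begin{lemma}\label{lem:orbit}
Let $n=m+2$, $0<|\sigma|<1$ and $\lambda_P,\lambda_Q>0$. There exist an orthogonal projector $P$ of rank one and vectors $y_0,y_1,\dots$ such that, with $A=\lambda_PP+\lambda_Q(I-P)$ and $p_k=y_{k+1}-y_k$, the following hold.
\begin{enumerate}
\item[(a)] $\|y_k\|_A=|\sigma|^k$, and $y_k^TAp_j=0$ whenever $1\le k-j\le m+1$. In particular, any $m+1$ consecutive vectors $p_j$ are mutually conjugate.
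\item[(b)] $Py_{k+1}=\sigma Py_k\ne0$.
\item[(c)] For $k\ge m$, we have $(I-P)\big(p_k+(1+\sigma)y_k-w_k\big)=0$, where $w_k=\sum_{i=1}^m\sigma^{i+1}p_{k-i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an orthonormal basis $b_0,\dots,b_{m+1}$, and put $q_0=b_0$ and $q_i=\sigma q_{i-1}+\sqrt{1-\sigma^2}\,b_i$. Then $q_0,\dots,q_{m+1}$ is a basis with $q_i^Tq_j=\sigma^{|i-j|}$. Define a linear map $U$ by
\[
Uq_i=q_{i+1}\quad(0\le i\le m),\qquad U(q_{m+1}-\sigma q_m)=q_0-\sigma q_1 .
\]
The vector $q_{m+1}-\sigma q_m$ is orthogonal to $q_0,\dots,q_m$, the vector $q_0-\sigma q_1$ is orthogonal to $q_1,\dots,q_{m+1}$, and both have norm $\sqrt{1-\sigma^2}$. Hence $U$ is orthogonal. The vector $q_0$ is cyclic for $U$, and the characteristic polynomial is
\[
t^{m+2}-\sigma t^{m+1}+\sigma t-1=(t-1)\pi(t),\qquad
\pi(t)=t^{m+1}+1+(1-\sigma)\sum_{i=1}^mt^i .
\]
Since $\pi(1)>0$, the eigenvalue $1$ is simple. Let $P$ be the orthogonal projector onto its eigenspace. Then $Pq_0\ne0$ and $(I-P)\pi(U)=0$.

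Put $y_k=\sigma^kA^{-1/2}U^kq_0$. For $0\le k-j\le m+1$, we have $y_k^TAy_j=\sigma^{k+j}\sigma^{k-j}=\sigma^{2k}$, which gives (a). Statement (b) follows from $PU=P$. Finally, (c) follows from
\begin{align*}
\sigma^{k+1}A^{-1/2}U^{k-m}\pi(U)q_0
&=y_{k+1}+\sigma^{m+1}y_{k-m}+(1-\sigma)\sum_{i=0}^{m-1}\sigma^{i+1}y_{k-i}\\
&=p_k+(1+\sigma)y_k-w_k .\qedhere
\end{align*}
\end{proof}

In what follows, $\kappa=0$ for BFGS, $\kappa=1$ for Hoshino's update, and $E=I+\kappa A$.
\begin{lemma}\label{lem:conj}
Let $B$ be obtained from $I$ by updates with pairs $(s_i,As_i)$, where the $s_i$ are nonzero and mutually conjugate, and let $\mathcal S$ be their span. If $u$ is conjugate to $\mathcal S$, then $Bu$ is the unique vector in $u+E\mathcal S$ that is orthogonal to $\mathcal S$, and $u^TBu\le\|u\|^2$.
\end{lemma}
\begin{proof}
In both cases, $G=B+\kappa A$ is updated by
\[
G_+=G-\frac{Gss^TG}{s^TGs}+\gamma\frac{zz^T}{a},
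\]
where $\gamma=2$ for Hoshino's update, by \eqref{hoshino}. After $j$ updates, write $G=E_j+\sum_{i\le j}\gamma_iz_iz_i^T/a_i$, so that $E_0=E$. The sum annihilates $s_{j+1}$ by conjugacy. Hence
\[
v^TE_{j+1}v=\min_t\,(v-ts_{j+1})^TE_j(v-ts_{j+1}).
\]
After the last update, we therefore have $v^TE_jv=\min_{w\in\mathcal S}\|v-w\|_E^2$ and $E_jv=E(v-w)$, where the minimizer $w$ satisfies $E(v-w)\perp\mathcal S$.

The sum also annihilates $u$. Taking $v=u$, we get $Bu=E(u-w)-\kappa Au=u-Ew$, which is orthogonal to $\mathcal S$ because $Au\perp\mathcal S$. Uniqueness follows from $E\succ0$. Moreover, $u^TBu\le\|u\|_E^2-\kappa\|u\|_A^2=\|u\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Choice of $A$.} We apply Lemma~\ref{lem:orbit} with
\begin{align*}
\text{(i)}&\quad\sigma=2\rho-1, &\lambda_Q&=2, &\lambda_P&=\frac{(1-\sigma)(1-m\sigma)}{\rho},\\
\text{(ii)}&\quad\sigma=1-\rho, &\lambda_Q&=\frac2\rho-1, &\lambda_P&=\frac{2-m\sigma\rho}{2+m\sigma\rho}.
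\end{align*}
In case (i), $1/\rho\le\lambda_P\le2(m+1)/\rho$ and $\sigma^2\ge1-4\rho$. In case (ii), $\lambda_Q\ge7$ and $1/2\le\lambda_P\le1$. This gives the stated eigenvalues and values of $\sigma$. In both cases, substitution shows that
\begin{equation}\label{param}
\rho\lambda_Q=1+\sigma,\qquad
\rho\lambda_P=(1-\sigma)\Big(1-m\sigma\,\frac{1+\kappa\lambda_P}{1+\kappa\lambda_Q}\Big).
\end{equation}
We also have
\begin{equation}\label{rayleigh}
\|p_k\|_A^2>2\|p_k\|^2 .
\end{equation}
In case (i), this holds because $\lambda_P>\lambda_Q=2$ and $Pp_k\ne0$. In case (ii), (a) and (b) give $\|p_k\|_A^2=(1-\sigma^2)\sigma^{2k}$ and $\|Pp_k\|_A^2\le(1-\sigma)^2\sigma^{2k}=\|p_k\|_A^2/\lambda_Q$. Hence $\|p_k\|^2\le(1+1/\lambda_P)\|p_k\|_A^2/\lambda_Q\le\frac37\|p_k\|_A^2$.

\emph{The trajectory.} Let $B_k$ be built from the pairs $(p_j,Ap_j)$, $\max\{0,k-m\}\le j<k$, and let $\mathcal S_k$ be the span of these $p_j$. By Lemma~\ref{lem:conj}, the vector $B_kp_k$ does not depend on the scaling parameters. For $k\ge m$, (b) gives $Pp_k=(\sigma-1)Py_k$ and $Pw_k=m\sigma(\sigma-1)Py_k$. Together with (c) and \eqref{param}, this yields
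\[
p_k-\frac{Ew_k}{1+\kappa\lambda_Q}=-\rho Ay_k ,
\]
as one checks separately on the ranges of $P$ and $I-P$. Here $w_k\in\mathcal S_k$, and the right-hand side is orthogonal to $\mathcal S_k$ by (a). Lemma~\ref{lem:conj} gives $B_kp_k=-\rho Ay_k$. For $k\ge m$, we put $x_k=y_k$, $d_k=p_k/\rho$ and $x_k^+=x_k+d_k$. Then
\begin{equation}\label{tail}
Ax_k+B_kd_k=0\qquad(k\ge m).
\end{equation}

\emph{The first $m$ iterations.} For $k=m-1,\dots,0$, in this order, we choose $t_k>0$ as described below and put
\[
x_k=x_{k+1}-t_kp_k,\qquad d_k=2t_kp_k,\qquad x_k^+=x_{k+1}+t_kp_k,
\]
\[
v_k=-Ax_k-B_kd_k=-Ax_{k+1}+t_k(A-2B_k)p_k .
\]
By (a), $x_{k+1}$ is conjugate to $p_0,\dots,p_k$. Lemma~\ref{lem:conj} and \eqref{rayleigh} then give
\[
v_k^Tp_j=0\quad(j<k),\qquad v_k^Tp_k=t_k\omega_k,\quad\text{where }\omega_k=p_k^T(A-2B_k)p_k>0 .
\]
Consider the affine function
\[
\varphi_k(x)=v_k^T(x-x_k^+)=v_k^T(x-x_{k+1})-t_k^2\omega_k .
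\]
The set consisting of $0$ and the points $x_j,x_j^+$ with $j>k$ is bounded and does not depend on $t_k$, and $\|v_k\|=O(t_k)$ as $t_k\to\infty$. We choose $t_k$ so large that $\varphi_k<0$ on this set. The points $x_j,x_j^+$ with $j<k$ will lie in $x_k+\mathcal S_k$, where $\varphi_k$ has the constant value $\varphi_k(x_k)=-2t_k^2\omega_k<0$. Hence the polyhedron
\[
\Omega=\{x\mid\varphi_k(x)\le0,\ k=0,\dots,m-1\}
\]
contains $0$ and all the points $x_j,x_j^+$.

\emph{Verification.} For $k<m$, the vector $v_k$ is normal to $\Omega$ at $x_k^+$. By this fact and \eqref{tail}, each $d_k$ is the exact solution of the $k$th subproblem. On the segment $[x_k,x_k^+]$, we have $f=g$. Since $x_{k+1}^TAd_k=0$, the minimum of $g(x_k+\eta d_k)$ is attained at $x_{k+1}$, that is, at $\eta^\ast=1/2$ for $k<m$ and at $\eta^\ast=\rho$ for $k\ge m$. Condition \eqref{armijo} is then equivalent to $\eta\le2(1-\delta)\eta^\ast$. Since $1\le2(1-\delta)<2$ and $\eta^\ast$ is a power of $1/2$, the line search returns $\eta^\ast$. Each step is a positive multiple of $p_k$, so by induction Algorithm~\ref{alg} generates exactly the points $x_k$. Finally, $f^\ast=0$ and $f(x_k)=\sigma^{2k}/2$ for $k\ge m$.

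\emph{The $\ell_1$ version.} Let $m=1$, $\lambda=\|v_0\|$ and $\mathbf 1=(1,1,1)^T$. Choose an orthogonal matrix $W$ with $Wv_0=(-\lambda,0,0)^T$, and put $T(x)=W(x-x_0^+)+(0,R,R)^T$. The first coordinate of $T(x)$ is $-\varphi_0(x)/\lambda$. For large $R$, all coordinates of $T(0)$, $T(x_k)$ and $T(x_k^+)$ are therefore positive, except that the first coordinate of $T(x_0^+)$ is zero. Let
\[
\tilde g(u)=g(T^{-1}u)-\lambda\mathbf 1^Tu,\qquad \tilde h_1(u)=\lambda\|u\|_1 .
\]
Up to an additive constant, $\tilde g$ is a least squares loss with Hessian $WAW^T$. On the nonnegative orthant, $\tilde g+\tilde h_1=g\circ T^{-1}$, so $T(0)$ is the minimizer. The vector $-\nabla\tilde g(T(x_k))-WB_kd_k$ equals $\lambda(0,1,1)^T$ for $k=0$ and $\lambda\mathbf 1$ for $k\ge1$. In both cases it belongs to $\partial\tilde h_1(T(x_k^+))$. The line searches take place in the orthant and are unchanged. Hence the iterates for this problem are the points $T(x_k)$, which completes the proof.
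\end{proof}

\end{appendices}

\end{document}
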